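# Quantized Consensus ADMM: Counterexamples and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Zhu, Hong and Chen (2015) states that the quantized consensus ADMM reaches a consensus in logarithmically many iterations, with an explicit error bound. It cannot be proved as stated, because each of its three assertions is false. The error bound and the iteration bound fail even for runs that converge. We give explicit quadratic counterexamples and prove a corrected theorem under the original hypotheses. The iterates reach a neighborhood of the optimum in logarithmic time and eventually become periodic, and all agents have the same mean over a period. For convergent runs, the original error bound holds if the objectives are separable, and holds in general after one term is multiplied by an asymptotically sharp condition-number factor. The proof is self-contained and rests on one energy identity.

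## I. Introduction

Agents in a network often have to solve

$$\min_{\tilde x\in\mathbb R^M}\ \sum_{i=1}^N g_i(\tilde x)\tag{1}$$

when only agent $i$ knows $g_i$ and all messages are rounded. Zhu, Hong and Chen [1] proposed a quantized consensus version of the alternating direction method of multipliers (QC-ADMM) for this task. Suppose that $g_i$ is smooth and $m_i$-strongly convex, the network has $E$ edges, the algorithm parameter is $\rho$, and the resolution is $\Delta$. Their main theorem [1, Theorem 2] makes three assertions.

- **(C1)** The quantized iterates and the multipliers converge, and the agents agree in the limit.
- **(C2)** The common limit is within $\left(\frac12+\rho\frac{2E}{\sum_i m_i}\right)\sqrt M\Delta$ of the minimizer.
- **(C3)** Convergence takes at most $\lceil\log_{1+\eta'}\Omega\rceil$ iterations, with $\eta'$ and $\Omega$ as recalled in Section IV.

The closest related work concerns scalar averaging, where $g_i(\tilde x)=\frac12(\tilde x-r_i)^2$. Zhu and Chen corrected their analogous claim for this case to the statement that the iterates converge or cycle [2, Theorem 4]. The recognition that (C1) must allow cycles is therefore theirs. So are the state-counting argument and the use of period means, which also appear in [3]. Their error analysis uses the linearity of the gradients. For general objectives, [1] relies on the linear convergence theorem of Shi, Ling, Yuan, Wu and Yin [4], and [5] studies the same iteration with additive errors.

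**This paper does not prove (C1)–(C3), since all three are false.** It refutes them and proves a replacement for each, with no additional hypothesis. To our knowledge, the counterexamples to (C2) and (C3) for convergent runs are new, as is the error bound for general vector objectives. We also give a condition under which cycles cannot occur.

The argument uses only the variables stored at the agents. It needs no edge variables, no reduction to the centralized ADMM, no expansion of accumulated errors, and no cited convergence theorem. One standard identity is applied twice. Before rounding it gives a contraction. After rounding, summed over a period, it gives the error bound.

Section II proves the identity and the contraction, and Section III treats the quantized algorithm. The counterexamples are in Section IV and can be checked directly from the iteration (6). Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\|y\|_A^2=y^TAy$, and $A^\dagger$ is the pseudoinverse. A vector $y\in\mathbb R^{NM}$ has blocks $y_i\in\mathbb R^M$, and $\mathbf 1c$ has every block equal to $c$. A function is *separable* if it is a sum of functions of single coordinates, which is automatic when $M=1$.

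## II. Consensus ADMM without Quantization

### A. Setting and Assumptions

The network is a connected undirected graph with $N\ge2$ vertices, $E$ edges and degrees $d_i$. Let $W=\operatorname{diag}(d_i)\otimes I_M$, and define the symmetric matrices $L_+$ and $L_-$ by

$$y^TL_\pm y=\sum_{\text{edges }\{i,j\}}\|y_i\pm y_j\|^2 .$$

Then $L_++L_-=2W$, so $0\preceq L_\pm\preceq2d_{\max}I$. The kernel of $L_-$ consists of the vectors $\mathbf 1c$. Its column space $\mathcal C$ consists of the vectors whose blocks sum to zero. Let $\lambda$ be the least positive eigenvalue of $L_-$, and let $s$ be the largest eigenvalue of $L_+$.

The following is assumed throughout, as in [1, Theorem 2].

**Assumption 1.** Each $g_i:\mathbb R^M\to\mathbb R$ is $m_i$-strongly convex with $m_i>0$, and $\nabla g_i$ is $M_i$-Lipschitz.

Write $m_g=\min_i m_i$, $M_g=\max_iM_i$, $m_\Sigma=\sum_i m_i$ and $g(x)=\sum_i g_i(x_i)$. Let $\tilde x^*$ solve (1), and set $x^*=\mathbf 1\tilde x^*$ and $\alpha^*=-\nabla g(x^*)$. Optimality gives $\alpha^*\in\mathcal C$.

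**Lemma 1.** For every $v\in\mathbb R^M$ there is a symmetric matrix $H_i(v)$ with

$$\nabla g_i(v)-\nabla g_i(\tilde x^*)=H_i(v)(v-\tilde x^*),\qquad m_iI\preceq H_i(v)\preceq M_iI .$$

It can be taken diagonal if $g_i$ is separable, and equal to the Hessian if $g_i$ is quadratic.

*Proof.* If $g_i$ is $C^2$, average its Hessian over the segment from $\tilde x^*$ to $v$. Otherwise, do this for mollifications of $g_i$ and take a convergent subsequence of the resulting matrices. Mollification preserves Assumption 1 and separability. ∎

### B. An Energy Identity

On $\mathbb R^{NM}\times\mathcal C$ define the seminorm

$$\|(y,a)\|_G^2=\frac\rho2\|y\|_{L_+}^2+\frac1{2\rho}\|a\|_{L_-^\dagger}^2 .$$

This is the $G$-norm of [1], [4], expressed in the agents' variables. The next lemma is the usual ADMM energy calculation in these variables.

**Lemma 2.** Suppose that $a\in\mathcal C$ and

$$a'=a+\rho L_-y',\qquad p+a'+\rho L_+(y'-y)=0 .\tag{2}$$

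Then

$$\|(y,a)\|_G^2-\|(y',a')\|_G^2=p^Ty'+\|(y-y',a-a')\|_G^2 .$$

*Proof.* Expand $\|(y,a)\|_G^2$ around $(y',a')$. Since $a'\in\mathcal C$, the cross term is

$$\rho\,y'^TL_+(y-y')+\rho^{-1}a'^TL_-^\dagger(a-a')=y'^T(p+a')-a'^Ty'=p^Ty' .\qquad∎$$

### C. Contraction of One Exact Step

An exact step maps $(q,\alpha)\in\mathbb R^{NM}\times\mathcal C$ to $(x',\alpha')$, where

$$\nabla g(x')+2\rho Wx'+\alpha-\rho L_+q=0,\qquad \alpha'=\alpha+\rho L_-x' .\tag{3}$$

Strong convexity makes $x'$ well defined. Fix any $\mu>1$ and put

$$\delta=\min\left\{\frac{(\mu-1)\lambda}{\mu s},\ \frac{2\rho\lambda m_g}{\rho^2s\lambda+\mu m_gM_g}\right\},\qquad\eta=\sqrt{1+\delta}-1 .\tag{4}$$

The next estimate follows the method of [4, Theorem 1], where the denominator has $M_g^2$ in place of $m_gM_g$.

**Lemma 3.** With $R=\|(q-x^*,\alpha-\alpha^*)\|_G$, we have

$$\|(x'-x^*,\alpha'-\alpha^*)\|_G\le\frac R{1+\eta},\qquad\|x'-x^*\|\le\frac R{\sqrt{m_g}} .\tag{5}$$

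*Proof.* Put $(y,a)=(q-x^*,\alpha-\alpha^*)$, $(y',a')=(x'-x^*,\alpha'-\alpha^*)$ and $p=\nabla g(x')-\nabla g(x^*)$. Since $2W=L_++L_-$, equations (3) become (2). Let $P=p^Ty'$ and $D=\frac\rho2\|y'-y\|_{L_+}^2$. Lemma 2 gives

$$\|(y',a')\|_G^2+P+D\le R^2 .$$

By Lemma 1, $m_g\|y'\|^2\le P$ and $\|p\|^2\le M_gP$. The first of these proves the second bound in (5). By (2) and Young's inequality,

$$\|a'\|^2\le\mu M_gP+\frac{\mu}{\mu-1}\,2\rho sD .$$

Therefore

$$\|(y',a')\|_G^2\le\frac{\rho s}2\|y'\|^2+\frac{\|a'\|^2}{2\rho\lambda}\le\left(\frac{\rho s}{2m_g}+\frac{\mu M_g}{2\rho\lambda}\right)P+\frac{\mu s}{(\mu-1)\lambda}D\le\frac{P+D}\delta .$$

It follows that $(1+\delta)\|(y',a')\|_G^2\le R^2$. ∎

## III. Consensus ADMM with Quantization

Let $Q(t)=\Delta\lfloor t/\Delta+\frac12\rfloor$, applied entrywise. The QC-ADMM of [1] starts from any $q^0=Q(x^0)$ and any $\alpha^0\in\mathcal C$, and iterates

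$$\begin{aligned}&\nabla g(x^{k+1})+2\rho Wx^{k+1}+\alpha^k-\rho L_+q^k=0,\\&q^{k+1}=Q(x^{k+1}),\qquad\alpha^{k+1}=\alpha^k+\rho L_-q^{k+1}.\end{aligned}\tag{6}$$

The pair $(q^k,\alpha^k)$ is written $(x^k_{[Q]},\alpha_Q^k)$ in [1]. Note that $\alpha^k\in\mathcal C$ for all $k$. The rounding error $e^k=q^k-x^k$ has entries of size at most $\Delta/2$, so $\|e_i^k\|\le r:=\sqrt M\Delta/2$.

### A. Two Uses of the Energy Identity

Define

$$R_k=\|(q^k-x^*,\alpha^k-\alpha^*)\|_G,\qquad\tau=r\sqrt{2\rho E},\qquad k_1=\left\lceil\log_{1+\eta}\left(1+\frac{R_0}\tau\right)\right\rceil .$$

*Before rounding.* A step of (6) is the exact step (3) followed by the addition of $(e,\rho L_-e)$, where $e=e^{k+1}$. We have

$$\|(e,\rho L_-e)\|_G^2=\frac\rho2e^T(L_++L_-)e=\rho\sum_id_i\|e_i\|^2\le\tau^2 .$$

Lemma 3 thus gives $R_{k+1}\le R_k/(1+\eta)+\tau$. Hence $R_k\le(1+\eta)^{-k}R_0+(1+1/\eta)\tau$, and

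$$R_k\le(2+1/\eta)\tau\qquad(k\ge k_1).\tag{7}$$

*After rounding.* For $k\ge1$, put $H_i^k=H_i(x_i^k)$ and

$$p_i^k=H_i^k(x_i^k-\tilde x^*)-2\rho d_ie_i^k .\tag{8}$$

Substituting $2Wx^k=(L_++L_-)q^k-2We^k$ in (6) gives

$$p^k+(\alpha^k-\alpha^*)+\rho L_+(q^k-q^{k-1})=0 .\tag{9}$$

For any $c\in\mathbb R^M$, consecutive pairs $(q^k-\mathbf 1c,\alpha^k-\alpha^*)$ therefore satisfy (2). By Lemma 2,

$$(p^k)^T(q^k-\mathbf 1c)\le V_{k-1}(c)-V_k(c),\qquad V_k(c):=\|(q^k-\mathbf 1c,\alpha^k-\alpha^*)\|_G^2 .\tag{10}$$

### B. Convergence Results: Strongly Convex Objectives

Set

$$\kappa=\max_i\frac{M_i}{m_i},\qquad K=\frac{\kappa+1}{2\sqrt\kappa},\qquad C=\left\lfloor1+2(2+1/\eta)\sqrt{2d_{\max}EM}\right\rfloor^{2NM}.$$

**Theorem 1.** Under Assumption 1, every run of (6) has the following properties.

1) *Convergence or cycling:* From some index $k_0$ on, $(q^k,\alpha^k)$ is periodic, with least period $T\ge1$. All agents have the same mean $\bar q$ of $q_i^k$ over a period. In particular, if $T=1$, then $q^k=\mathbf 1\bar q$ for $k\ge k_0$ and $\bar q\in(\Delta\mathbb Z)^M$.

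2) *Consensus error:* Let $\langle\cdot\rangle$ denote the average over $k=k_0+1,\dots,k_0+T$. Then

$$\|\bar q-\tilde x^*\|\le Y:=\left\langle\sum_i\frac{m_i}{m_\Sigma}\|q_i^k-\tilde x^*\|^2\right\rangle^{1/2}\le\left(\frac K2+\rho\theta\right)\sqrt M\Delta,\tag{11}$$

where $\theta=2E/m_\Sigma$ if $T=1$, and $\theta=\big(m_\Sigma^{-1}\sum_id_i^2/m_i\big)^{1/2}$ otherwise. If the $g_i$ are separable, and either $T=1$ or the $g_i$ are quadratic, then the bound of (C2) holds:

$$\|\bar q-\tilde x^*\|\le\left(\frac12+\rho\frac{2E}{m_\Sigma}\right)\sqrt M\Delta .\tag{12}$$

3) *Number of iterations:* For every $k\ge k_1$ we have $\|x^{k+1}-x^*\|\le(2+1/\eta)\tau/\sqrt{m_g}$. Moreover, one can take $k_0+T\le k_1+C+1$. The constant $C$ depends neither on $\Delta$ nor on the initial point.

*Proof.* The first and third claims are proved together.

*Convergence or cycling, and number of iterations:* The bound on $x^{k+1}$ follows from (5) and (7).

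The pair $\sigma^k=(L_+q^k,\alpha^k/\rho)$ determines $(q^{k+1},\alpha^{k+1})$, and it stays in a fixed translate of $(\Delta\mathbb Z)^{2NM}$. For $k\ge k_1$, (7) and $L_\pm\preceq2d_{\max}I$ give

$$\|\sigma^k-(L_+x^*,\alpha^*/\rho)\|^2\le\frac{4d_{\max}}\rho R_k^2\le2d_{\max}EM(2+1/\eta)^2\Delta^2 .$$

So $\sigma^k$ takes at most $C$ values for $k\ge k_1$, and two of $\sigma^{k_1},\dots,\sigma^{k_1+C}$ coincide. This proves periodicity and the bound on $k_0+T$. Summing the $\alpha$-update over a period gives $L_-\langle q^k\rangle=0$, that is, $\langle q^k\rangle=\mathbf 1\bar q$.

*Consensus error:* The first inequality in (11) is Jensen's inequality. For the second, put $y_i^k=q_i^k-\tilde x^*$ and average (10) over a period with $c=\tilde x^*$. The right side vanishes, so (8) gives

$$\left\langle\sum_i(y_i^k)^TH_i^k(y_i^k-e_i^k)\right\rangle\le2\rho r\left\langle\sum_id_i\|y_i^k\|\right\rangle\le2\rho r\,\theta\,m_\Sigma Y .\tag{13}$$

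If $T=1$, the last step holds because every $\|y_i^k\|$ equals $Y$. Otherwise it is the Cauchy–Schwarz inequality.

Stack the vectors $\sqrt{m_i/(Tm_\Sigma)}\,y_i^k$, over all agents and one period, into a vector $\xi$. Stack the $e_i^k$ with the same weights into $\zeta$. Let $B$ be block diagonal with blocks $H_i^k/m_i$. Then $\|\xi\|=Y$, $\|\zeta\|\le r$ and $I\preceq B\preceq\kappa I$, and (13) reads

$$\xi^TB(\xi-\zeta)\le2\rho r\theta Y .$$

Since $(B-I)(\kappa I-B)\succeq0$, we have

$$2\sqrt\kappa\,\|B\xi\|\,Y\le\|B\xi\|^2+\kappa Y^2\le(\kappa+1)\,\xi^TB\xi .$$

Thus $\|B\xi\|\,Y\le K\,\xi^TB\xi$, a form of the classical Kantorovich inequality. If $Y\le Kr$, then (11) already holds. Otherwise,

$$2\rho r\theta Y\ge\xi^TB\xi-r\|B\xi\|\ge\left(1-\frac{Kr}Y\right)\xi^TB\xi\ge Y(Y-Kr).$$

So $Y\le(K+2\rho\theta)r$, which is (11).

Under the hypotheses of (12), each $H_i^k=H_i$ is diagonal and constant over the period. Average (9) over the period and sum its blocks to get $\sum_i\langle p_i^k\rangle=0$. By (8), this says

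$$\Big(\sum_iH_i\Big)(\bar q-\tilde x^*)=\sum_i(H_i+2\rho d_iI)\langle e_i^k\rangle .$$

Each coordinate of $\bar q-\tilde x^*$ therefore has size at most $(1+4\rho E/m_\Sigma)\Delta/2$, which proves (12). ∎

**Remark 1.** Both values of $\theta$ are at most $\max_id_i/m_i$, so (11) has no explicit dependence on the number of agents. They coincide when $d_i/m_i$ is the same for all agents. For scalar averaging, part 1 and (12) recover the dichotomy and the error bound of [2, Theorem 4].

**Remark 2.** Two steps in the proof in [1] are invalid.

First, the accumulated error is written as $\sum_{i=0}^ku_{e'}^{k-i}$, and its $i$th term is bounded by a geometric sequence. That term also depends on $k$, so the estimate proves boundedness but not convergence. The same reasoning would apply to $u^{k+1}=u^k/2+(-1)^k$, which has no limit. This affects (C1) and (C3).

Second, (C2) is deduced from lower bounds on the norms of individual gradient differences. These give no lower bound on the norm of their sum.

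### C. Convergence Results: Separable Objectives and Small $\rho$

Inequality (10) also gives a condition under which (C1) and (C2) hold exactly as stated. For averaging with a one-bit quantizer, a related link between cycles and proximity to the threshold appears in [6].

**Theorem 2.** Let the $g_i$ be separable. Let $\gamma$ be the least distance from a coordinate of $\tilde x^*$ to the set of thresholds $\Delta(\mathbb Z+\frac12)$, and suppose that

$$\varepsilon:=\min_i\,(m_i\gamma-\rho d_i\Delta)>0 .$$

Then $(q^k,\alpha^k)$ is constant, with $q^k=\mathbf 1Q(\tilde x^*)$, for all $k\ge k_1+1+(3+1/\eta)^2\rho EM\Delta/\varepsilon$.

*Proof.* Take $c=Q(\tilde x^*)$. Suppose that a coordinate of $q_i^k-c$ is positive. Then it is at least $\Delta$, and the same coordinate of $x_i^k-\tilde x^*$ is at least $\gamma$. Since $H_i^k$ is diagonal, (8) shows that this coordinate of $p_i^k$ is at least $\varepsilon$. Negative coordinates behave symmetrically. By (10), $V_k(c)$ never increases, and it drops by at least $\varepsilon\Delta$ whenever $q^k\ne\mathbf 1c$.

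We have $\|(\mathbf 1c-x^*,0)\|_G^2=2\rho E\|c-\tilde x^*\|^2\le\tau^2$. With (7), this gives $V_{k_1}(c)\le(3+1/\eta)^2\tau^2$. Hence $q^k\ne\mathbf 1c$ for at most $n=\lfloor(3+1/\eta)^2\tau^2/(\varepsilon\Delta)\rfloor$ indices $k>k_1$.

It follows that $q^k=q^{k+1}=\mathbf 1c$ for some $k\le k_1+2n+1$. Then $\alpha^{k+1}=\alpha^k$ as well, so the state is fixed. Finally, $2\tau^2=\rho EM\Delta^2$. ∎

## IV. Counterexamples

All three examples have quadratic objectives and $\rho=\Delta=1$, and they satisfy every hypothesis of [1, Theorem 2]. No iterate lies on a rounding threshold. With the nonsmooth terms set to zero, they also refute [1, Theorem 3].

### A. Convergence

Take two adjacent agents, $M=1$, $g_1(x)=\frac12(x-2)^2$ and $g_2(x)=\frac12(x+1)^2$. Start from $q^0=\alpha^0=0$. Writing $\alpha^k=(a^k,-a^k)$, iteration (6) becomes

$$x_1^{k+1}=\frac{q_1^k+q_2^k-a^k+2}3,\qquad x_2^{k+1}=\frac{q_1^k+q_2^k+a^k-1}3,\qquad a^{k+1}=a^k+q_1^{k+1}-q_2^{k+1}.$$

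| $k$ | $x^k$ | $q^k$ | $a^k$ |
|---|---|---|---|
| 1 | $(2/3,\,-1/3)$ | $(1,0)$ | 1 |
| 2 | $(2/3,\,1/3)$ | $(1,0)$ | 2 |
| 3 | $(1/3,\,2/3)$ | $(0,1)$ | 1 |
| 4 | $(2/3,\,1/3)$ | $(1,0)$ | 2 |

The states at $k=2$ and $k=4$ coincide. The run has period two, and the agents disagree at every $k\ge1$. **Thus (C1) is false.**

The same cycle occurs if each of the data $2$ and $-1$ is changed by less than $1/2$, since every $x_i^k$ then moves by less than $1/6$.

### B. Consensus Error

Take two adjacent agents, $M=2$ and a parameter $b>1$. Let

$$w_1=(1+b,\ b-1)^T,\qquad w_2=(1-b,\ -1-b)^T,\qquad g_i(x)=\tfrac12\|x\|^2+\tfrac14\big(w_i^Tx-(b-1)\big)^2 .$$

The Hessians $I+\frac12w_iw_i^T$ have eigenvalues $m_i=1$ and $M_i=b^2+2$. From $q^0=\alpha^0=0$ we obtain

$$x_i^1=\frac{b-1}{2(b^2+4)}\,w_i .$$

Its entries have size at most $(b^2-1)/(2b^2+8)<1/2$. So $q^1=\alpha^1=0$, and the run stays at the consensus $0$.

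The minimizer is $\tilde x^*=\frac{b-1}4(1,-1)^T$. Indeed, $w_i^T\tilde x^*=(b-1)/2$, so

$$\sum_i\nabla g_i(\tilde x^*)=2\tilde x^*-\frac{b-1}4(w_1+w_2)=0 .$$

The consensus error is therefore $\sqrt2(b-1)/4$, while the bound in (C2) is $3\sqrt2/2$. **Thus (C2) fails for a convergent run** whenever $b>7$, and by an arbitrarily large factor as $b$ grows.

The corrected bound (11) equals $\sqrt2(K/2+1)$, where $K=(b^2+3)/(2\sqrt{b^2+2})$. Its ratio to the true error tends to $1$ as $b\to\infty$. So the factor $K$ is asymptotically sharp.

### C. Number of Iterations

In the present notation, the rate $\eta'$ in (C3) is given by (4) with $m_gM_g$ replaced by $M_g^2/4$. (The factor $1/4$ appears in [1] but not in the theorem of [4] quoted there. It does not affect this example.) Let $\ell$ be the largest eigenvalue of $L_-$. The other constant in (C3) is

$$\Omega=\frac{3(1+\eta')(R_0+\tau_0)}{\eta'\Delta}\max\left\{(1+\eta')\sqrt{2\rho\ell},\ \frac1{\sqrt{2\rho E}}\right\},\qquad\tau_0=\frac\Delta4\sqrt{2\rho M(s+\ell)} .$$

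The construction makes the agents act one after another, in the manner of parallel chip-firing [7]. Take the complete graph on $N\ge3$ vertices, $M=1$, and

$$g_i(x)=(N+1)x^2-(2N-t_i)x,\qquad t_i=i-\tfrac12\ \ (i<N),\qquad t_N=N+\tfrac12 .$$

With $v=L_+q^k-\alpha^k$, iteration (6) gives

$$x_i^{k+1}=\frac12+\frac{v_i-t_i}{4N} .$$

In every state below, $|v_i-t_i|<2N$. Hence $q_i^{k+1}=1$ if $v_i>t_i$, and $q_i^{k+1}=0$ if $v_i<t_i$.

Let $\chi_j$ be the $j$th unit vector, and let $S_j$ be the state with $q=\chi_j$ and $\alpha=L_-(\chi_1+\dots+\chi_j)$. Here $L_-=NI-J$ and $L_+=(N-2)I+J$, where $J$ is the all-one matrix. So in state $S_j$,

$$v_i=\begin{cases}j+1-N,&i<j,\\ j-1,&i=j,\\ j+1,&i>j.\end{cases}\tag{14}$$

Start at $S_1$. For $j\le N-2$, only $i=j+1$ has $v_i>t_i$, so $S_j$ is followed by $S_{j+1}$. In $S_{N-1}$ no index has $v_i>t_i$, so the next state is $(0,-L_-\chi_N)$. There $v=(-1,\dots,-1,N-1)$, and the state is fixed. The run therefore converges after exactly $N-1$ iterations.

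On the other hand, $m_g=M_g=2N+2$, $\lambda=\ell=N$ and $s=2N-2$. For any fixed $\mu>1$, the rate $\eta'$ thus tends to a positive constant as $N\to\infty$. Also $0<\tilde x^*<1$, and the entries of $\alpha^0$ and $\alpha^*$ are $O(N)$. Hence $R_0=O(N)$, $\tau_0=O(\sqrt N)$ and $\Omega=O(N^{3/2})$, so the bound in (C3) is $O(\log N)$. **Thus (C3) fails for a convergent scalar run** when $N$ is large.

If instead $t_N=N-\frac12$, then (14) gives $S_{N-1}\to S_N\to S_1$. The period is then $N$, so the periods in Theorem 1 can be arbitrarily long.

## V. Conclusion

The main theorem of [1] needs three changes. Cycles must be allowed, the error bound for coupled coordinates must involve the conditioning of the objectives, and the stated logarithmic bound on the termination time must be given up. Theorem 1 makes these changes under the original hypotheses, using one energy identity and a count of lattice points. Theorem 2 restores exact consensus for separable objectives when the optimum avoids the rounding thresholds and $\rho$ is small.

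Two questions are left open.

1. The constant $C$ is exponential in $NM$, whereas Section IV-C gives only a lower bound linear in $N$. How long can transients and periods be?
2. For $T>1$, does the bound (11) on $\|\bar q-\tilde x^*\|$ always hold with $\theta=2E/m_\Sigma$?

## References

[1] S. Zhu, M. Hong, and B. Chen, "Quantized consensus ADMM for multi-agent distributed optimization," arXiv:1510.08736, 2015. Conference version in *Proc. IEEE ICASSP*, 2016. Theorem numbers refer to the arXiv text.

[2] S. Zhu and B. Chen, "Quantized consensus by the ADMM: Probabilistic versus deterministic quantizers," *IEEE Trans. Signal Process.*, 2016, doi:10.1109/TSP.2015.2504341. Corrections, doi:10.1109/TSP.2016.2641305. Theorem numbers refer to the corrected text, arXiv:1502.01053.

[3] S. Zhu and B. Chen, "Distributed average consensus with bounded quantizer and unbounded input," arXiv:1602.04193, 2016.

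[4] W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," *IEEE Trans. Signal Process.*, vol. 62, 2014. arXiv:1307.5561.

[5] L. Majzoobi and F. Lahouti, "Analysis of distributed ADMM algorithm for consensus optimization in presence of error," arXiv:1701.03893, 2017.

[6] S. Zhu and B. Chen, "Distributed detection in ad hoc networks through quantized consensus," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[7] J. Bitar and E. Goles, "Parallel chip firing games on graphs," *Theoret. Comput. Sci.*, vol. 92, 1992.
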